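# The price of orthogonalisation for lasso-type multiple testing in the full-rank linear Gaussian model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear Gaussian model with an $n\times p$ design of rank $p$ and known noise covariance, Tardivel, Servien and Concordet minimised the volume of the acceptance region of the lasso over the linear transformations that orthogonalise the design. The optimum is a soft thresholded maximum likelihood estimator. We remove the restriction to orthogonalising transformations and to the lasso. A competitor may use any deterministic rank-preserving transformation and any absolute norm as penalty, provided that it controls the familywise error rate at level $\alpha\le 1/4$ for every parameter value. For every design, no competitor reduces the $p$-th root of the volume by a factor larger than $1+C\log\log(p/\alpha)/\log(p/\alpha)$, where $C$ is an absolute constant. For fixed $\alpha$ and large $p$, a lasso attains this order on a suitable design. Among lasso procedures, orthogonalisation is exactly optimal if and only if the components of the maximum likelihood estimator are independent.

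**Keywords:** Familywise error rate, Lasso, SLOPE, Preconditioning, Acceptance region, Hypercontractivity.

## 1 Introduction

The observations follow the linear Gaussian model

$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Gamma), \tag{1}$$

in which the $n\times p$ matrix $X$ has rank $p$ and $\Gamma$ is known and invertible. The hypotheses $\mathcal H_i:\beta_i^*=0$ are tested simultaneously. We call a procedure *valid* if its familywise error rate (FWER), the probability of at least one false rejection, is at most $\alpha$ for every $\beta^*\in\mathbb R^p$. Throughout, $0<\alpha\le1/4$ and $L:=\log(p/\alpha)$.

Let $U$ be a deterministic matrix such that $UX$ has rank $p$. Let $J$ be a deterministic *absolute* norm, that is, a norm invariant under sign changes of the coordinates. The procedure $(U,J)$ rejects $\mathcal H_i$ when $\hat\beta_i\ne0$, where

$$\hat\beta=\underset{\beta\in\mathbb R^p}{\operatorname{argmin}}\left\{\tfrac12\|UY-UX\beta\|^2+J(\beta)\right\}. \tag{2}$$

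The choice $J=\lambda\|\cdot\|_1$ is the lasso [Tibshirani, 1996], and a sorted $\ell_1$ norm gives SLOPE [Bogdan et al., 2015].

Error control for such estimators is well understood under orthogonality [Bogdan et al., 2015, Liang et al., 2023]. Without it, large coefficients can push null variables into the model. This is the subject of the irrepresentable condition [Zhao and Yu, 2006, Wainwright, 2009] and of its extensions to other penalties [Graczyk et al., 2023]. Jia and Rohe [2015] avoid the problem by transforming the design.

The closest work is Tardivel et al. [preprint]. Their Theorem 1 concerns the lasso and the set $G$ of transformations for which $UX$ has orthogonal columns. It states that some $U^*\in G$ minimises the volume of the acceptance region, and that the resulting estimator is a soft thresholded maximum likelihood estimator. Tardivel et al. [2020] give a similar closed form for SLOPE, and Tardivel et al. [2021] develop tests from rectangular confidence regions of minimal volume. To our knowledge, it was not known how much is lost by searching only in $G$, or by using only the lasso.

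We determine the worst-case order of this loss. Write $\phi(U,J)$ for the normalised volume of the acceptance region and $\phi^*$ for its value at $U^*$. We prove that every valid pair satisfies

$$(\phi^*)^{1/p}\le\left(1+C\,\frac{\log L}{L}\right)\phi(U,J)^{1/p}, \tag{3}$$

with no condition on the correlations. For fixed $\alpha$, the order $\log L/L$ cannot be improved.

Section 2 identifies the designs for which $U^*$ is exactly optimal among lasso procedures. Section 3 presents (3), and Section 4 shows that its rate is attained. Section 5 discusses other procedures and Section 6 concludes. The extremal construction and the proofs are in the appendices.

## 2 Lasso case: when orthogonalising is exactly optimal

Set $M:=(UX)^TUX$ and $N:=M^{-1}$, and let $B$ be the unit ball of the dual norm of $J$. The least squares estimator of the transformed model is $\hat\beta^{\rm ols}(U)=\beta^*+Z$, with $Z$ centred Gaussian. The solution of (2) is characterised by

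$$\beta^*+Z=\hat\beta+N\hat u,\qquad \hat u\in B,\qquad \hat u^T\hat\beta=J(\hat\beta). \tag{4}$$

Thus nothing is rejected exactly when $\hat\beta^{\rm ols}(U)$ lies in the acceptance region $NB$. We define

$$\phi(U,J):=2^{-p}\operatorname{vol}(NB).$$

For the lasso with $U\in G$, this is the product of the thresholds $\lambda/M_{ii}$, which is the criterion of Tardivel et al. [preprint]. Let $\Sigma:=(X^T\Gamma^{-1}X)^{-1}$ be the covariance of the maximum likelihood estimator $\hat\beta^{\rm mle}$, and let $Z^{\rm mle}\sim\mathcal N(0,\Sigma)$. Their optimal value is

$$\phi^*=\min\Big\{\prod_{i=1}^pb_i\ :\ \mathbb P\big(\forall i,\ |Z_i^{\rm mle}|\le b_i\big)\ge1-\alpha\Big\}. \tag{5}$$

**Proposition 1** *If $\Sigma$ is diagonal, every valid lasso procedure satisfies $\phi(U,J)\ge\phi^*$. If $\Sigma$ is not diagonal, some valid lasso procedure satisfies $\phi(U,J)<\phi^*$.*

So any correlation allows a lasso with a non-orthogonal transformed design to improve on $U^*$. Outside $G$, a general optimality statement must therefore include a correction factor.

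## 3 General case: any transformation and any absolute norm

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $0<\alpha\le1/4$ and consider any model (1). If $UX$ has rank $p$, $J$ is an absolute norm and $(U,J)$ is valid, then*

$$(\phi^*)^{1/p}\le\left(1+C\,\frac{\log\log(p/\alpha)}{\log(p/\alpha)}\right)\phi(U,J)^{1/p}.$$

The quantity $\phi^{1/p}$ is the half-width of the cube having the volume of the acceptance region. On this scale, soft thresholding $\hat\beta^{\rm mle}$ is asymptotically optimal among all valid procedures (2) as soon as $p\to\infty$ or $\alpha\to0$. The convergence is uniform in $n$, $X$ and $\Gamma$.

The proof has three steps. First, validity for very large signals provides thresholds on small random sets of coordinates. Second, a variational argument merges them into deterministic thresholds that allow about $L^{12}$ false rejections. Third, hypercontractivity removes these false rejections at a relative cost of order $\log L/L$.

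## 4 A lasso procedure attaining the rate

**Theorem 2** *Fix $0<\alpha\le1/4$. For every sufficiently large $p$, there are a model (1) with $n=p$ and $\Gamma=Id_p$, and a valid lasso procedure $(U,J)$, such that*

$$(\phi^*)^{1/p}\ge\left(1+\frac1{30}\,\frac{\log\log(p/\alpha)}{\log(p/\alpha)}\right)\phi(U,J)^{1/p}.$$

For fixed $\alpha$, the supremum of $(\phi^*/\phi(U,J))^{1/p}-1$ over designs and valid pairs is therefore of exact order $\log\log p/\log p$. This holds both for absolute norms and for the lasso alone.

In the example, the coordinates share latent factors. When many hypotheses are true, the lasso implicitly estimates these factors and subtracts part of them. When few are true, there are fewer chances of error. In both cases a lower threshold suffices. The construction is given in Appendix 1.

## 5 Comparison with other multiple testing procedures

Theorem 1 covers the lasso, the lasso with fixed weights and SLOPE, with or without preconditioning, whenever they are tuned to be valid. Two examples show that it needs restrictions of this kind.

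**1) Control at $\beta^*=0$ is not enough.** A lasso based on $\hat\beta^{\rm mle}$ with $N\propto\Sigma^{1/2}$ has level $\alpha$ at $\beta^*=0$ with $\phi=c(p,\alpha)\sqrt{\det\Sigma}$. Among correlation matrices this can be arbitrarily small, whereas $\phi^*$ stays bounded away from zero.

**2) Arbitrary valid procedures cannot be included.** Take $\Sigma=Id_p$ and apply the Bonferroni procedure at level $\alpha/2$. Let $c$ satisfy $\mathbb P(|Z_1^{\rm mle}|>c)=\alpha/4$. If more than $p/2$ of the $|\hat\beta_i^{\rm mle}|$ exceed $c$, also reject one of these hypotheses uniformly at random. The extra rejection is false with probability at most $\alpha/2$, so the procedure is valid. For fixed $\alpha$, the $p$-th root of its acceptance volume is $O((\log p)^{1/4})$, while $(\phi^*)^{1/p}\sim\sqrt{2\log p}$.

## 6 Conclusions

Orthogonalising the design is suboptimal whenever the components of $\hat\beta^{\rm mle}$ are correlated. However, among valid procedures with an absolute norm penalty, the worst relative loss per coordinate at a fixed level $\alpha\le1/4$ is only of order $\log\log p/\log p$. These results concern the acceptance volume, not the power at a given alternative. We have not determined the best constant in Theorem 1, and we have not treated norms that are not absolute.

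## 7 Appendix 1: construction of the design and of the matrix $U$

Here $\alpha$ is fixed and $p\to\infty$. Let $\Phi$ be the standard normal distribution function, $\bar\Phi:=1-\Phi$ and $H:=\Phi'/\bar\Phi$. Recall that $H(x)\sim x$ at $+\infty$ and that $0\le H'\le1$. Hence

$$e^{-H(x)y-y^2/2}\le\frac{\bar\Phi(x+y)}{\bar\Phi(x)}\le e^{-H(x)y}\qquad(x,y\in\mathbb R). \tag{6}$$

We form $n_0:=\lceil L^2\rceil$ blocks of indices. Each block has $m:=\lfloor L^{1/3}\rfloor$ groups of size $n_1$, where $n_1$ is the largest multiple of $2^{m-1}$ with $n_0mn_1\le p$. Only $p^{o(1)}$ indices are left over. An index $i$ of group $k$ carries signs $(v_{il})_{l\ne k}\in\{\pm1\}^{m-1}$, and each sign vector occurs equally often in the group.

Define $\tau$, $\pi_0$ and $q$ by

$$n_1\bar\Phi(\tau)=1,\qquad(1-\pi_0)^{n_0}=1-\alpha,\qquad2m\bar\Phi(q)=\pi_0.$$

With $\xi_1$ standard normal, set

$$h:=H(\tau),\qquad\sigma:=\frac L{\log L},\qquad\nu:=\frac{H(q)}\sigma,$$

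$$\mu:=h\tau+(m-1)\,\mathbb E\log\cosh\xi_1,\qquad b_0:=\mu+\sigma q,\qquad\lambda:=b_0-\frac{\log L}{13}.$$

These quantities satisfy

$$h\sim\tau\sim\sqrt{2L},\quad \pi_0\asymp L^{-2},\quad q\asymp\sqrt{\log L},\quad \nu\asymp(\log L)^{3/2}/L,\quad \lambda\sim b_0\sim2L.$$

Independently in each block, take independent standard normal variables $\xi_1,\dots,\xi_m$ and $(\zeta_i)$. For $i$ in group $k$, put

$$\tilde Z_i:=\sigma\xi_k+W_i,\qquad W_i:=\sum_{l\ne k}v_{il}\xi_l+h\zeta_i.$$

The leftover $\tilde Z_i$ are standard normal and independent of everything else.

Let $\Delta$ be diagonal, with entry $p^{-k}$ on group $k$ and $1$ on leftover indices. Set $K_{ij}:=v_{il}/(n_1\sqrt m)$ when $i$ is in group $k$ and $j$ is in group $l<k$ of the same block, and $K_{ij}:=0$ otherwise. Define

$$N:=\lambda\Delta+\Delta K+K^T\Delta=\Delta(\lambda\,Id_p+K+K'),\qquad K':=\Delta^{-1}K^T\Delta.$$

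The absolute row sums of $K$ are at most $\sqrt m$. Those of $K'$ are at most $1$, because $|K'_{ji}|\le|K_{ij}|/p$. So $N$ is symmetric and strictly diagonally dominant with positive diagonal, hence positive definite. Finally, take

$$\Sigma:=\Delta\operatorname{var}(\tilde Z)\Delta,\quad X:=\Sigma^{-1/2},\quad\Gamma:=Id_p,\quad U:=N^{-1/2}X^{-1},\quad J:=\|\cdot\|_1.$$

Then (4) holds with this matrix $N$ and with $Z=Z^{\rm mle}=\Delta\tilde Z$. Theorem 2 rests on two lemmas.

**Lemma 1** *For this design, $(\phi^*/\det\Delta)^{1/p}\ge b_0-O(1)$.*

**Lemma 2** *For $p$ large enough, the procedure $(U,J)$ is valid.*

## 8 Appendix 2: Proofs

We use the following published results. In this list, $Z$ is a centred Gaussian vector, $\mathcal K$ is a symmetric convex body and $\gamma$ is the standard Gaussian measure.

- **Anderson [1955].** Adding a positive semidefinite matrix to $\operatorname{var}(Z)$ does not increase $\mathbb P(Z\in\mathcal K)$.
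- **Prékopa [1973].** If $\mathcal C$ is closed and convex, then $u\mapsto\mathbb P((u,Z)\in\mathcal C)$ is log-concave.
- **Ehrhard [1983].** If $d$ is a convex function, then $s\mapsto\Phi^{-1}(\mathbb P(d(Z)\le s))$ is concave.
- **Nelson [1973].** Let $0<\rho<1$, let $Z''$ be an independent copy of $Z$, and let $Z'=\rho Z+\sqrt{1-\rho^2}Z''$. For every Borel set $\mathcal E$, $\mathbb E[\mathbb P(Z'\in\mathcal E\mid Z)^2]\le\mathbb P(Z\in\mathcal E)^{2/(1+\rho^2)}$.
- **Latała and Oleszkiewicz [1999].** If $y>0$ and $\mathbb P(Z\notin\mathcal K)\le2\bar\Phi(y)$, then $\mathbb P(Z\notin s\mathcal K)\le2\bar\Phi(sy)$ for $s\ge1$.
- **Cordero-Erausquin et al. [2004].** For every symmetric matrix $S$, $s\mapsto\gamma(e^{sS}\mathcal K)$ is log-concave.
- **Gaussian concentration** [Ledoux, 2001]. A $c$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\log\mathbb Ee^{s(f-\mathbb Ef)}\le s^2c^2/2$ for all real $s$.

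By the Gauss–Markov theorem and Anderson's inequality, the error $Z$ of $\hat\beta^{\rm ols}(U)$ satisfies

$$\mathbb P(Z^{\rm mle}\in\mathcal K)\ge\mathbb P(Z\in\mathcal K). \tag{7}$$

This comparison is the one used by Tardivel et al. [preprint].

**Proof (Proposition 1)** Let $P=\{x:\|Wx\|_\infty\le1\}$ with $W$ invertible, and let $P_0$ be a centred cube of the same volume. We first check that

$$\gamma(P)\le\gamma(P_0),\quad\text{with equality only if }WW^T\text{ is diagonal}. \tag{8}$$

After a rotation, $W$ is lower triangular with positive diagonal. Integrating in $x_p,\dots,x_1$ successively gives $\gamma(P)\le\prod_i\mathbb P(|\xi_1|\le1/W_{ii})$. The inequality is strict unless $W$ is diagonal, since shifting a centred interval lowers its Gaussian measure. The concavity of $s\mapsto\log\mathbb P(|\xi_1|\le e^s)$ then gives (8).

Suppose that $\Sigma$ is diagonal, and let $\mathcal K$ be the acceptance region of a valid lasso. By (7), the parallelepiped $\Sigma^{-1/2}\mathcal K$ has Gaussian measure at least $1-\alpha$. By (8), so does the coordinate cube of the same volume. Its image under $\Sigma^{1/2}$ is a feasible box in (5), so $\phi^*\le\phi(U,J)$.

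Suppose now that $\Sigma$ is not diagonal. Let $b^*$ solve (5), and set $N_0=\operatorname{diag}(b^*)$, $Q=[-1,1]^p$ and $V=\operatorname{var}(Z^{\rm mle}\mid Z^{\rm mle}\in N_0Q)$. With $f$ the density of $Z^{\rm mle}$, put

$$F(N):=\mathbb P(Z^{\rm mle}\in NQ)=\det N\int_Qf(Nu)\,du.$$

At $N_0$, the derivatives of $\log\det N$ and $\log F(N)$ in a symmetric direction $S$ are

$$\operatorname{tr}(SN_0^{-1})\qquad\text{and}\qquad\operatorname{tr}(SN_0^{-1})-\operatorname{tr}(S\Sigma^{-1}VN_0^{-1}).$$

We claim that these two linear forms are independent. Otherwise $\Sigma^{-1}V-c\,Id_p=\Omega N_0$ for a scalar $c$ and an antisymmetric matrix $\Omega$. The left side is similar to a symmetric matrix and the right side to an antisymmetric one, so both vanish. Hence $\gamma$ conditioned on $P:=\Sigma^{-1/2}N_0Q$ has covariance $c\,Id_p$.

We now argue as in Bobkov [2011]. By polar decomposition, $e^SP$ is a cube for some symmetric $S$ of trace zero. The concave function $s\mapsto\log\gamma(e^{sS}P)$ has derivative $(1-c)\operatorname{tr}S=0$ at $0$, so $\gamma(P)\ge\gamma(e^SP)$. By (8), $N_0^{-1}\Sigma N_0^{-1}$ is diagonal. This contradiction proves the claim.

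There are thus symmetric matrices $N$ arbitrarily close to $N_0$ with $F(N)>1-\alpha$ and $\det N<\phi^*$. Take $U=N^{-1/2}\Sigma X^T\Gamma^{-1}$ and $J=\|\cdot\|_1$. Then $Z=Z^{\rm mle}$, $\phi(U,J)=\det N$, and the FWER at $\beta^*=0$ is below $\alpha$.

If $\beta^*\ne0$, the set $I$ of true hypotheses is a proper subset of $[\![1,p]\!]$. Since $\Sigma$ is invertible, $\mathbb P(\exists i\in I,\ |Z_i|>b_i^*)<\alpha$. By (4), a false rejection at $i$ forces $|Z_i|>N_{ii}-\sum_{j\ne i}|N_{ij}|$, and this bound tends to $b_i^*$ as $N\to N_0$. There are finitely many sets $I$, so the procedure is valid for $N$ close enough to $N_0$. □

The proof of Theorem 1 uses Lemmas A to D. Inequalities between vectors are componentwise, and $z:=\bar\Phi^{-1}(\alpha)\ge0.67$. Lemma A lets the signal tend to infinity, as is usual when deriving irrepresentable conditions.

**Lemma A** *Let $(U,J)$ be valid, let $w\in B$ with $w\ge0$, and let $I$ be a nonempty set of indices with complement $A$. Assume that every $u\in B$ with $u_A=w_A$ satisfies $|u_i|\le a_i$ for $i\in I$. Then, whenever $|u_A|\le w_A$,*

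$$\mathbb P\Big(Z_I\in N_{IA}u_A+N_{II}\prod_{i\in I}[-a_i,a_i]\Big)\ge1-\alpha. \tag{9}$$

**Proof** If $A$ is empty, take $\beta^*=0$. Otherwise, let $B_A$ be the projection of $B$ on $\mathbb R^A$ and set

$$g(y):=\mathbb P\big(\exists u\in B:\ u_A=y,\ Z_I=(Nu)_I\big).$$

The set $\{(u_A,(Nu)_I):u\in B\}$ is compact and convex. So $g$ is upper semicontinuous by Fatou's lemma and log-concave by Prékopa's theorem. In particular, $\{g\ge1-\alpha\}$ is closed and convex.

Let $y$ be an exposed point of $B_A$, that is, the unique maximiser on $B_A$ of a linear form $v_A$. Set $v_I=0$ and take $\beta^*=kv$ for $k=1,2,\dots$, with the same $Z$. With probability at least $1-\alpha$, we have $\hat\beta_I=0$ for infinitely many $k$. For these $k$, (4) gives $Z_I=(N\hat u)_I$. Since $\hat\beta/k\to v$, any limit point $u$ of the corresponding $\hat u$ satisfies $v^Tu=J(v)$, and thus $u_A=y$. Hence $g(y)\ge1-\alpha$.

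A compact convex set is the closed convex hull of its exposed points (Straszewicz's theorem), so $g\ge1-\alpha$ on $B_A$. As $B$ is invariant under sign changes, (9) follows when $|u_A|=w_A$. The probability in (9) is log-concave in $u_A$, which gives the general case. □

The next lemma collects properties of diagonally dominant matrices. Its last part adapts a determinant bound of Price [1951].

**Lemma B** *Let $w>0$ satisfy $N_{ii}w_i-\sum_{j\ne i}|N_{ij}|w_j\ge z$ for all $i$.*

1. *If each $i$ satisfies $|u_i|\le w_i$ or $|(Nu)_i|\le z$, then $|u|\le w$.*
2. *For all $i$, $z\sum_j|M_{ij}|\le w_i$. In particular, $w_i/M_{ii}\ge z$.*
3. *For every set $S$ of indices,*
$$\det N\prod_iw_i\ge\prod_{i\in S}\sqrt{zN_{ii}w_i}\ \prod_{i\notin S}\frac{w_i}{M_{ii}}.$$

**Proof** If $s:=\max_j|u_j|/w_j$ exceeds $1$ and is attained at $i$, then $|(Nu)_i|\ge sz>z$. This proves part 1. Applying it to $u=Mx$ with $x\in[-z,z]^p$ proves part 2.

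The Jacobi identity and the Hadamard inequality give

$$\det N=\frac{\det N_{SS}}{\det M_{S^cS^c}}\ge\det N_{SS}\prod_{i\notin S}M_{ii}^{-1}.$$

For a set $A$ and $i\notin A$, let $u_i=w_i$, $u_A=-N_{AA}^{-1}N_{Ai}w_i$, and $u=0$ elsewhere. Part 1 gives $|u|\le w$, so

$$w_i\big(N_{ii}-N_{iA}N_{AA}^{-1}N_{Ai}\big)\ge N_{ii}w_i-\sum_{j\in A}|N_{ij}|w_j.$$

The product of the left sides over $i\in S$ equals $\det N_{SS}\prod_{i\in S}w_i$, both for $A=\{j\in S:j<i\}$ and for $A=\{j\in S:j>i\}$. Multiply the two resulting bounds and use $(d-x)(d-y)\ge d(d-x-y)$ for $x,y\ge0$. This yields $(\det N_{SS}\prod_{S}w_i)^2\ge\prod_{S}zN_{ii}w_i$, and part 3 follows. □

In Lemmas C and D, the components of $Z$ have unit variance, $L$ exceeds a large absolute constant, and the constants in $O(\cdot)$ are absolute. Set

$$t:=2\sqrt L,\qquad D:=\log(t/z),\qquad\ell(c):=\log\big(\min(c,t)/z\big)\quad\text{for }c\in[z,\infty].$$

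Then $2p\bar\Phi(t)\le\alpha e^{-L}$ and $0\le\ell\le D\le\log L$. We write $R_I(b):=\#\{i\in I:|Z_i|>b_i\}$, and $R(b)$ when $I=[\![1,p]\!]$.

**Lemma C** *Let $(I,c)$ be a random pair with finitely many values, where $I$ contains each index independently with probability $\theta\ge L^{-7}$ and $c\in[z,\infty]^I$. Assume that $\mathbb E_Z2^{-R_I(c)}\ge1-\alpha$ for every value of $(I,c)$. Then some deterministic $b\in[z,\infty]^p$ satisfies*

$$\mathbb E\,e^{-R(b)/L^{11}}\ge1-\alpha\qquad\text{and}\qquad\sum_i\ell(b_i)\le\frac1\theta\,\mathbb E\sum_{i\in I}\ell(c_i)+O\Big(\frac{p\log L}L\Big).$$

**Proof** Let $\kappa=L^{-2}$ and $\eta=\theta L^{-3}$, and let $x$ maximise on $[0,D]^p$ the function

$$\Psi(x):=\log\mathbb E\exp\Big(-\kappa\sum_{i\in I}\max\{x_i,\ell(c_i)\}\Big)+\eta\sum_{i=1}^px_i.$$

Jensen's inequality gives $\Psi(x)\ge\Psi(0)\ge-\kappa\,\mathbb E\sum_{i\in I}\ell(c_i)$. The independence of the inclusions gives

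$$\Psi(x)\le-\theta\sum_i(1-e^{-\kappa x_i})+\eta pD\le-\theta\kappa\sum_ix_i+\tfrac12\theta p\kappa^2D^2+\eta pD.$$

Therefore $\sum_ix_i\le\theta^{-1}\mathbb E\sum_{i\in I}\ell(c_i)+O(p\log L/L)$. Put $b_i=ze^{x_i+1/L}$ if $x_i+1/L\le D$, and $b_i=\infty$ otherwise. Since $\ell(b_i)\le x_i+1/L$, the second claim holds.

Let $\mathbb Q$ be the law of $(I,c)$ reweighted by the exponential appearing in $\Psi(x)$. It does not depend on $Z$. Fix a value of $Z$, and obtain $x'\in[0,D]^p$ by adding $1/L$ to each $x_i$ for which $|Z_i|>b_i$. Each term $\max\{x_i,\ell(c_i)\}$ increases by at most $1/L$. It can increase only if $|Z_i|>b_i$ and $\ell(c_i)<x_i'$, and in that case $c_i<b_i<|Z_i|$. As $\kappa/L\le\log2$,

$$0\ge\Psi(x')-\Psi(x)\ge\log\mathbb E_{\mathbb Q}2^{-R_I(c)}+\eta R(b)/L.$$

Thus $\mathbb E_{\mathbb Q}2^{-R_I(c)}\le e^{-R(b)/L^{11}}$. Integrating over $Z$ proves the first claim. □

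Hypercontractivity is a familiar tool for studying Gaussian maxima [Chatterjee, 2014]. Below, it is combined with Ehrhard's inequality so that the level $\alpha$ is preserved.

**Lemma D** *If $b\in[z,\infty]^p$ satisfies $\mathbb Ee^{-R(b)/L^{11}}\ge1-\alpha$, then*

$$\log(\phi^*/z^p)\le\sum_i\ell(b_i)+O(p\log L/L).$$

**Proof** Write $R=R(b)$, and let $\mathcal E_i$ be the set of values of $Z$ for which $|Z_i|>b_i$ and $R<L^{12}$. The function $r\mapsto1-e^{-r/L^{11}}$ is increasing and concave, so

$$\mathbb P(R\ge L^{12})\le\alpha(1+1/L),\qquad\sum_i\mathbb P(Z\in\mathcal E_i)=\mathbb E\big[R\,\mathbb 1_{R<L^{12}}\big]\le2L^{12}\alpha.$$

Since $\alpha=pe^{-L}$, at most $p/L$ indices have $\mathbb P(Z\in\mathcal E_i)>e^{-L/2}$. Define $S$, $\rho\in(0,1)$, $d$ and $\pi$ by

$$S:=\{i:b_i\le t,\ \mathbb P(Z\in\mathcal E_i)\le e^{-L/2}\},\qquad\frac{1-\rho^2}{1+\rho^2}=\frac{30\log L}L,$$

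$$d:=\max_{i\in S}(\rho|Z_i|-b_i),\qquad\pi:=\mathbb P(d>0).$$

We show that $\pi\le\alpha(1+5/L)$. We may assume that $S$ is nonempty.

Take $Z'$ as in Nelson's inequality and set $f_i:=\mathbb P(Z'\in\mathcal E_i\mid Z)$. Then

$$\sum_{i\in S}\mathbb Ef_i^2\le\sum_{i\in S}\mathbb P(Z\in\mathcal E_i)^{1+30\log L/L}\le2\alpha L^{-3}.$$

For the index $i$ attaining $d$, we have $\mathbb P(|Z_i'|>b_i\mid Z)\ge\chi:=\Phi(d/\sqrt{1-\rho^2})$. If $R'$ denotes the count $R$ computed from $Z'$, it follows that

$$\chi\le\mathbb P(R'\ge L^{12}\mid Z)+\max_{i\in S}f_i.$$

Using $f_i\le1/L+Lf_i^2/4$, we obtain

$$\mathbb E(\chi-1/L)_+\le\alpha(1+2/L). \tag{10}$$

Let $q\ge0$ satisfy $\bar\Phi(q)=\min(\pi,1/2)$. By Ehrhard's inequality, $s\mapsto\Phi^{-1}(\mathbb P(d\le s))$ is concave. It is finite near $0$ and tends to $+\infty$, so it is bounded above by $q+\omega s$ for some $\omega>0$. Hence $\chi$ is stochastically larger than $\Phi(c(\xi_1-q))$ for some $c>0$.

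Pair the values $\xi_1=q+s$ and $\xi_1=q-s$ for $s>0$. We have $\Phi(cs)+\Phi(-cs)=1$ and $\Phi'(q-s)\ge\Phi'(q+s)$. Therefore

$$\mathbb E(\chi-1/L)_+\ge(1-2/L)\int_0^\infty\Phi'(q+s)\,ds=(1-2/L)\min(\pi,1/2).$$

With (10) and $\alpha\le1/4$, this gives $\pi\le\alpha(1+5/L)$.

Consider the box with half-widths $b_i/\rho$ on $S$ and $t$ elsewhere. The vector $Z$ leaves it with probability at most $\alpha(1+6/L)=2\bar\Phi(y)$, where $y\ge0.67$. For $s\ge1$, we have $\bar\Phi(sy)\le\bar\Phi(y)e^{-(s-1)y^2}$. By the Latała–Oleszkiewicz inequality, the box dilated by $s=1+14/L$ therefore has probability at least $1-\alpha$. By (7), it is feasible in (5), so

$$\log(\phi^*/z^p)\le\sum_i\ell(b_i)+p\big(D/L+\log(1/\rho)+14/L\big).$$

Since $\log(1/\rho)=O(\log L/L)$, the lemma follows. □

**Proof (Theorem 1)** Rescaling the coordinates of $\beta$ keeps $J$ absolute, preserves validity and leaves $\phi^*/\phi(U,J)$ unchanged. We may thus assume that each $Z_i$ has unit variance.

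*Step 1: a box inside $B$.* Let $k=\lceil L^3\rceil$. Give each index two labels $r_i$ and $s_i$, all independent and uniform on $[\![1,k]\!]$. Order the indices by increasing $r_i$, breaking ties by $i$. In this order, let $w_i$ be the largest value of $u_i$ among the $u\in B$ that agree with $w$ on the preceding indices.

Then $w\in B$ and $w\ge0$, and any $u\in B$ that agrees with $w$ outside $i$ has $|u_i|\le w_i$. Lemma A with $I=\{i\}$ and $u_j=-\operatorname{sign}(N_{ij})w_j$ gives

$$N_{ii}w_i-\sum_{j\ne i}|N_{ij}|w_j\ge z.$$

So Lemma B applies. Since $B$ contains $\prod_i[-w_i,w_i]$,

$$\phi(U,J)\ge\det N\prod_iw_i\ge z^p.$$

The union bound gives $\phi^*\le t^p$, which proves the theorem when $L$ is bounded. From now on, $L$ is large.

Let $T:=t^2/z\le6L$ and $S:=\{i:N_{ii}w_i>T\}$. Part 3 of Lemma B gives

$$\log\frac{\phi(U,J)}{z^p}\ge|S|D+\sum_{i\notin S}\log\frac{w_i}{zM_{ii}}, \tag{11}$$

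and all terms on the right are nonnegative.

*Step 2: regular indices.* Let $a_i\ge w_i$ be the largest value of $u_i$ among the $u\in B$ that agree with $w$ on $\{j:r_j<r_i\}$. An index $i\notin S$ is *regular* if $N_{ii}(a_i-w_i)\le1/L$, and *irregular* otherwise. A regular index satisfies $a_i\le2w_i$, because $N_{ii}w_i\ge z$.

Fix $i$ and condition on $(r_j)_{j\ne i}$. Run the construction of Step 1 while skipping $i$. Let $a^{(r)}$ be the largest possible value of $u_i$ once the indices $j\ne i$ with $r_j<r$ have been fixed. This sequence is nonnegative and nonincreasing. Moreover, $a_i=a^{(r_i)}$ and $w_i\ge a^{(r_i+1)}$.

If $i$ is irregular, the sequence $\min(N_{ii}a^{(r)},T+1/L)$ thus drops by at least $1/L$ between $r_i$ and $r_i+1$. There are at most $TL+1$ such drops, so

$$\mathbb P(i\text{ is irregular})\le(TL+1)/k=O(1/L). \tag{12}$$

*Step 3: thresholds on a cell.* The pairs $(r_i,s_i)$ divide the indices into $k^2$ cells. Let $I$ be the set of regular indices of one cell, assumed nonempty, and let $A$ be its complement. The set $A$ contains all indices with a smaller first label, so the numbers $a_i$ satisfy the assumption of Lemma A.

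For signs $\epsilon\in\{\pm1\}^I$, put $u_i=\epsilon_iw_i$ on $I$, $u_A=-N_{AA}^{-1}N_{AI}u_I$ and $x=Nu$. Then $x_A=0$, so $|u|\le w$ by Lemma B. Hence $|x_j|\le2T$ for $j\in I$, and the identity $u=Mx$ gives

$$M_{ii}|x_i|\le w_i+2T\sum_{j\in I\setminus\{i\}}|M_{ij}|\qquad(i\in I).$$

By (9), with probability at least $1-\alpha$ we have $Z_I=x_I+N_{II}(u'-u_I)$ for some $|u'|\le a_I$. On this event, every $i\in I$ satisfies

$$\epsilon_iZ_i\le|x_i|+\frac1L+3\sum_{j\in I\setminus\{i\}}|N_{ij}|w_j\le c_i:=\frac{w_i}{M_{ii}}(1+e_i),$$

where

$$e_i:=\frac{2T}{w_i}\sum_{j\in I\setminus\{i\}}|M_{ij}|+\frac1{zL}+\frac3z\sum_{j\in I\setminus\{i\}}|N_{ij}|w_j.$$

The thresholds $c_i\ge z$ do not depend on $\epsilon$. Averaging over uniform signs therefore gives $\mathbb E_Z2^{-R_I(c)}\ge1-\alpha$. Set $c_i=\infty$ for every index that is not regular. The same inequality then holds for each whole cell.

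*Step 4: conclusion.* The first labels determine $w$ and the regular indices. Given these labels, two distinct indices share a cell with probability at most $1/k$. By Lemma B, a regular index therefore satisfies

$$\mathbb E[e_i\mid r_1,\dots,r_p]\le\frac{5T/k+1/L}z=O(1/L).$$

Together with (11) and (12), this gives

$$\mathbb E\sum_{i=1}^p\ell(c_i)\le\log\frac{\phi(U,J)}{z^p}+O\Big(\frac{p\log L}L\Big).$$

For some fixed pair of labels, the corresponding cell contributes at most a fraction $\theta=k^{-2}$ of the left side. This cell contains each index independently with probability $\theta$. Applying Lemma C to it, and then Lemma D, yields

$$\log\phi^*\le\log\phi(U,J)+O(p\log L/L).\qquad\square$$

We now return to the notation of Appendix 1. Constants may depend on $\alpha$. A quantity is *negligible* if it is $O(L^{-r})$ for every $r$. Write $\xi=(\xi_1,\dots,\xi_m)$. By Gaussian concentration, $\mathbb P(\|\xi\|_1>h/4)$ is negligible.

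**Proof (Lemma 1)** Work in one block, and let $V_k^\pm$ be the maximum of $\pm W_i$ over group $k$. These $2m$ variables have the same law; call their mean $\bar\mu$. Note that $V_k^\pm$ is independent of $\xi_k$ and that $\bar\mu=O(L)$.

*Step 1: $\bar\mu\ge\mu-O(1)$.* Set $y_i=\sum_{l\ne k}v_{il}\xi_l$ and $\Lambda=\sum_{l\ne k}\log\cosh\xi_l$. The average of $e^{y_i}$ over group $k$ is $e^\Lambda$. If $\|\xi\|_1\le h/4$ and $0\le x\le h/2$, then $|\Lambda-x-y_i|\le h$, and (6) gives

$$\mathbb P\big(V_k^+\le h\tau+\Lambda-x\mid\xi\big)\le\exp\Big(-\sum_i\bar\Phi\Big(\tau+\frac{\Lambda-x-y_i}h\Big)\Big)\le\exp(-e^{x-1/2}).$$

So the deficit $(h\tau+\Lambda-V_k^+)_+$ contributes $O(1)$ in expectation on the event where it is at most $h/2$ and $\|\xi\|_1\le h/4$. The complementary event has negligible probability, and the second moment of the deficit is $O(L^2)$. By the Cauchy–Schwarz inequality, the deficit has mean $O(1)$.

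*Step 2: the tail of the block maximum.* Let $\tilde Z_{\max}$ be the maximum of $|\tilde Z_i|$ over the block, and put $b_1:=\bar\mu+\sigma q\asymp L$. Take first $b\ge b_1-\sigma$. The event $\{\tilde Z_{\max}>b\}$ is the union of the $2m$ events $\{\pm\sigma\xi_k+V_k^\pm>b\}$.

By concentration, $V_k^\pm\le\bar\mu+\sigma$ outside an event of negligible probability, and $\mathbb E(V_k^\pm-b)_+$ is negligible. Up to negligible terms, we deduce two bounds.

- Each of the $2m$ events has probability at least $\bar\Phi((b-\bar\mu)/\sigma)$. This follows from Jensen's inequality, since $\bar\Phi$ is convex on $[0,\infty)$.
- Any two of them occur together with probability at most $\bar\Phi(q-2)^2$, since each forces $\pm\xi_k>q-2$.

By (6), $2m^2\bar\Phi(q-2)^2\le\pi_0^2e^{4H(q)}=o(\pi_0\nu)$. The Bonferroni inequality thus gives

$$\mathbb P(\tilde Z_{\max}>b)\ge2m\bar\Phi\Big(q+\frac{b-b_1}\sigma\Big)-\pi_0\nu.$$

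The first term is convex in $\log b$ on this range, because $(q-1)b/\sigma\ge1$. Its tangent at $b_1$ yields

$$\mathbb P(\tilde Z_{\max}>b)\ge\pi_0\big(1-\nu-\nu b_1\log(b/b_1)\big). \tag{13}$$

Inequality (13) also holds for $z\sigma\le b<b_1-\sigma$. There, the left side is at least $\pi_0(e^{H(q)-1/2}-\nu)$ by monotonicity and (6). The right side is $O(\pi_0\log^2L)$, which is smaller because $H(q)\asymp\sqrt{\log L}$.

*Step 3: arbitrary boxes.* The law of $(|\tilde Z_i|)$ in a block is invariant under three kinds of permutations of the indices:

- relabelling the groups;
- exchanging two indices with the same group and the same signs;
- for a given $l$, reversing $v_{il}$ outside group $l$ and reversing all signs inside group $l$, which corresponds to $\xi_l\mapsto-\xi_l$.

These permutations act transitively. So the index attaining $\tilde Z_{\max}$ is uniform and independent of $\tilde Z_{\max}$.

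Let $(c_i)$ satisfy $\mathbb P(\forall i,\ |\tilde Z_i|\le c_i)\ge1-\alpha$. Then $c_i\ge z\sigma$ in the blocks, and $c_i\ge z$ on leftover indices. The probability that a block leaves this box is at least the average of $\mathbb P(\tilde Z_{\max}>c_i)$ over its indices. By independence and the arithmetic–geometric mean inequality, these exit probabilities average at most $\pi_0$ over the blocks.

Inequality (13) now shows that the average of $\log(c_i/b_1)$ over all block indices is at least $-1/b_1$. The geometric mean of these $c_i$ is thus at least $b_1-1\ge b_0-O(1)$. Including the $p^{o(1)}$ leftover indices changes this bound by $o(1)$. □

**Proof (Lemma 2)** All estimates below are uniform in $\beta^*$. Let $\tilde\beta=\Delta^{-1}\beta^*$ and $\psi(x)=\max(-1,\min(x,1))$. By (4),

$$\hat u_i=\psi\Big(\frac{\tilde\beta_i+\tilde Z_i-((K+K')\hat u)_i}\lambda\Big), \tag{14}$$

and $\mathcal H_i$ is rejected exactly when the argument of $\psi$ exceeds $1$ in absolute value. False rejections among leftover indices have negligible probability.

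Work in one block. Let $\theta_l$ be the proportion of true hypotheses in group $l$, and let $f_l(x)$ be the average of $\psi((\tilde\beta_j+\sigma x)/\lambda)$ over this group. The function $f_l$ is nondecreasing, $1$-Lipschitz and bounded by $1$ in absolute value.

Outside an event of negligible probability, $\|\xi\|_1\le h$ and every group average of $|\zeta_j|$ is at most $1$. By (14), the average of $\hat u_j$ over group $l$ then differs from $f_l(\xi_l)$ by at most

$$(2h+\sqrt m+1)/\lambda\le m^{-1/2}.$$

Fix a group $k$ with $\theta_k>0$. Put $\xi_l'=\xi_l-f_l(\xi_l)/\sqrt m$ for $l<k$, and $\xi_l'=\xi_l$ for $l>k$. Outside the same event, a false rejection in group $k$ implies, for one of the two signs,

$$\pm\sigma\xi_k+V^\pm>\lambda-2,\qquad V^\pm:=\max_{i\text{ null}}\ \pm\Big(\sum_{l\ne k}v_{il}\xi_l'+h\zeta_i\Big). \tag{15}$$

Here $i$ runs over the true hypotheses of group $k$, and $V^\pm$ is independent of $\xi_k$. Define

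$$\Lambda':=\sum_{l\ne k}\log\cosh\xi_l',\qquad\Theta:=\frac1{n_1}\sum_{i\text{ null}}\prod_{l\ne k}(1\pm v_{il}\tanh\xi_l').$$

By (6) and the union bound, $\mathbb P(V^\pm>h\tau+x\mid\xi)\le\Theta e^{\Lambda'-x}$ for every real $x$. Integrating gives

$$\mathbb Ee^{\nu V^\pm}\le\frac{e^{\nu h\tau}}{1-\nu}\,\mathbb E\big[\Theta^\nu e^{\nu\Lambda'}\big]. \tag{16}$$

The $\xi_l'$ are independent and $|\mathbb E\tanh\xi_l'|\le m^{-1/2}$. The Cauchy–Schwarz inequality over the group therefore gives

$$\mathbb E\Theta\le\sqrt{\theta_k}\,(1+1/m)^{m/2}\le\sqrt{e\theta_k}.$$

Next, each index of group $l$ contributes a nonnegative term to the average $\mathbb E[f_l(\xi_l)\tanh\xi_l]$, by monotonicity. For a null index this term is at least $c_0\sigma/\lambda$, where $c_0:=\mathbb E[\psi(\xi_1)\tanh\xi_1]>0$. Since $(\log\cosh)''\le1$, we get

$$\mathbb E\Lambda'\le\mu-h\tau-\kappa\sum_{l<k}\theta_l+\frac12,\qquad\kappa:=\frac{c_0\sigma}{\lambda\sqrt m}.$$

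Moreover, $\Lambda'$ is a $\sqrt m$-Lipschitz function of $\xi$, and $\nu m\to0$. Apply Hölder's inequality in (16) with exponents $1/\nu$ and $1/(1-\nu)$, and then Gaussian concentration. This gives

$$\mathbb Ee^{\nu V^\pm}\le e^{\nu(\mu+O(1))}\,\omega_k^{\nu/2},\qquad\omega_k:=\theta_k\exp\Big(-2\kappa\sum_{l<k}\theta_l\Big).$$

Integrating over $\xi_k$ and using (6) at $x=q$, we find that the event (15) has probability at most

$$\bar\Phi(q)\,e^{\nu(b_0-\lambda+O(1))}\,\omega_k^{\nu/2}.$$

Now $\sum_k\omega_k\le e^{2\kappa}\int_0^\infty e^{-2\kappa x}dx\le1/\kappa$. By the concavity of $x\mapsto x^{\nu/2}$, the events (15) of the block have total probability at most

$$\pi_0\exp\Big(\nu\Big(\frac{\log L}{13}-\frac12\log(\kappa m)+O(1)\Big)\Big).$$

Since $\kappa m=L^{1/6-o(1)}$, this is at most $\pi_0e^{-\nu}$ for large $p$.

The blocks are independent. Up to a negligible term, the probability of no false rejection is therefore at least $(1-\pi_0e^{-\nu})^{n_0}\ge1-\alpha+c\nu$, for some $c=c(\alpha)>0$. As $\nu\ge1/L$ for large $p$, the procedure is valid. □

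**Proof (Theorem 2)** The procedure of Appendix 1 is valid by Lemma 2. The Hadamard inequality gives $\phi(U,J)=\det N\le\lambda^p\det\Delta$. By Lemma 1,

$$\Big(\frac{\phi^*}{\phi(U,J)}\Big)^{1/p}\ge\frac{b_0-O(1)}\lambda=1+\Big(\frac1{26}+o(1)\Big)\frac{\log L}L.\qquad\square$$

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society, 6:170–176, 1955.

S. G. Bobkov. On Milman's ellipsoids and M-position of convex bodies. Contemporary Mathematics, 545:23–33, 2011.

M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. J. Candès. SLOPE – adaptive variable selection via convex optimization. The Annals of Applied Statistics, 9:1103–1140, 2015.

S. Chatterjee. Superconcentration and Related Topics. Springer, 2014.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. Journal of Functional Analysis, 214:410–427, 2004.

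A. Ehrhard. Symétrisation dans l'espace de Gauss. Mathematica Scandinavica, 53:281–301, 1983.

P. Graczyk, U. Schneider, T. Skalski, and P. Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158, 2023.

J. Jia and K. Rohe. Preconditioning the lasso for sign consistency. Electronic Journal of Statistics, 9:1150–1172, 2015.

R. Latała and K. Oleszkiewicz. Gaussian measures of dilatations of convex symmetric sets. The Annals of Probability, 27:1922–1938, 1999.

M. Ledoux. The Concentration of Measure Phenomenon. American Mathematical Society, 2001.

J. Liang, H. Chen, X. Zhang, W. Li, and X. Tang. Stepdown SLOPE for controlled feature selection. arXiv:2302.10610, 2023.

E. Nelson. The free Markoff field. Journal of Functional Analysis, 12:211–227, 1973.

A. Prékopa. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum, 34:335–343, 1973.

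G. B. Price. Bounds for determinants with dominant principal diagonal. Proceedings of the American Mathematical Society, 2:497–502, 1951.

P. J. C. Tardivel, R. Servien, and D. Concordet. A powerful multiple testing procedure in linear Gaussian model. Preprint.

P. J. C. Tardivel, R. Servien, and D. Concordet. Simple expressions of the LASSO and SLOPE estimators in low-dimension. Statistics, 54:340–352, 2020.

P. J. C. Tardivel, R. Servien, and D. Concordet. Powerful multiple testing procedures derived from hyperrectangular confidence regions having a minimal volume. Journal de la Société Française de Statistique, 162(1):2–21, 2021.

R. Tibshirani. Regression shrinkage and selection via the lasso. Journal of the Royal Statistical Society, Series B, 58:267–288, 1996.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Transactions on Information Theory, 55:2183–2202, 2009.

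P. Zhao and B. Yu. On model selection consistency of lasso. Journal of Machine Learning Research, 7:2541–2563, 2006.
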